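# Interfering Flows Carry Invisible Fingerprints Across Exponentially Many Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A flow fingerprint is an identifier written into packet timings at one point of a network and read at another. Interfering traffic is usually counted as noise. We show that on a long route of first-in-first-out exponential queues, it is what carries the fingerprint. Alice delays the packets of a Poisson flow of rate $\lambda$ during a period of length $T$, using a secret codebook shared with Bob. She must not be detected by Willie, who watches that flow. Service rates are bounded, and spare capacities are bounded away from zero. We treat two scenarios. 1) The route has a fixed number of segments, whose lengths tend to infinity subexponentially in $T$. A fixed set of Poisson flows join and leave between segments, and each queue may have its own Poisson cross traffic. The largest number of fingerprints is then $e^{CT+o(T)}$, with an explicit $C$ that depends on neither the service rates nor the single-queue cross traffic. 2) The only interfering flow shares the whole route of $n$ queues. Then $C>0$ is achievable on every fixed route. If $n\to\infty$ at any speed, the logarithm of the largest number of fingerprints is $(CT-\frac12\log n)^++o(T)$.

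## I. Introduction

Encryption conceals the contents of packets but not their timing. An observer who can slightly delay packets may write a mark into a flow and recognize it elsewhere, in order to trace an intrusion or link the two ends of an anonymous connection [3]. A mark that identifies one flow among many is called a fingerprint [4].

Soltani, Goeckel, Towsley, and Houmansadr [1], [2] constructed provably invisible fingerprints for Poisson flows. Their flow has rate $\lambda$ and crosses one queue with service rate $\mu$ and interfering traffic of rate $\lambda'$. Building on Anantharam and Verdú [5] and Liu and Srikant [6], they use codebooks whose size grows with an exponent of up to
$$C_0=\lambda\log\big((\mu-\lambda')/\lambda\big).$$
Citing [7], they also note that the model extends to queues in series, including networks in which an interfering flow visits several queues [1, Sec. V-C]. They do not determine how the exponent depends on such a route. For tandem queues, Sundaresan and Verdú [8] gave capacity bounds and a simulation method. Mountford and Prabhakar [9] showed that a long series of exponential queues turns a stationary ergodic input into a Poisson process. This suggests that a long route erases fingerprints.

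We ask whether it matters *how long the interfering packets stay with the fingerprinted flow*. In a first-in-first-out (FIFO) network, the number of accompanying packets between two of Alice's packets is a noisy record of the gap between them. No queue can change this number. Bob never sees the accompanying packets, but their number affects the gap that he does see.

We prove that on long routes this mechanism accounts for the entire exponent, and we compute that exponent with a matching converse. With one accompanying flow and no other traffic, we also find the exact trade-off with route length: a route of $e^{\gamma T}$ queues has exponent $(C-\gamma/2)^+$. Under heavy interference, $C$ can exceed the single-queue exponent $C_0$. We know of no earlier determination of these quantities.

Several ingredients have precedents. Ghassami and Kiyavash [10] signal between users of one FIFO scheduler through the number of packets that fall between probes. Niesen, Fragouli, and Tuninetti [11] relate long channel cascades to zero-error transmission, a role played here by packet order. Our encoder combines the buffering phase of [1] with the queue-based steganography of Ezzeddine [12]. The cost of an unknown starting position is familiar from asynchronous communication [13].

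Section II gives the model and definitions. Sections III and IV treat the two scenarios. Section V discusses the results and their limits, and Section VI concludes.

## II. System Model, Definitions, and Metrics

### A. System Model

The *main flow* is a Poisson process of rate $\lambda$ on the whole time axis. It passes Alice, then Willie, then $n$ FIFO single-server queues in series, and finally reaches Bob. Service times are independent and exponential, with rates that depend on the queue but not on the flow.

The route consists of $s$ *segments* with $n_1,\dots,n_s$ queues. Junction $0$ is the entrance, and junction $j$ is the end of segment $j$. Interfering flows enter as independent Poisson processes and are of two kinds.

- A *local flow* visits one queue.
- A *companion* $f$ has rate $\lambda_f>0$, joins at junction $a(f)$, and leaves at junction $b(f)>a(f)$.

Write $F_j=\{f:a(f)<j\le b(f)\}$ and $\Lambda_j=\lambda+\sum_{f\in F_j}\lambda_f$.

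We fix $\lambda$, $s$, and the companions. The segment lengths, service rates, and local rates may depend on $T$. Throughout, every service rate is at most a constant $\bar\mu$ and exceeds the total arrival rate at its queue by at least a constant $\sigma>0$. The network is in equilibrium at time $0$. Everyone knows its parameters, and nobody observes the interfering flows.

Alice and Bob share a secret random codebook, independent of the traffic. Alice is given an independent fingerprint $w$, uniform on $\{1,\dots,M\}$. She sees only the main packets that arrive during $(0,T]$. She may delay them, but must release them in order by time $T$, and cannot insert or drop packets. Willie sees the resulting flow $X$ and knows the scheme, but not the codebook. Bob sees the main flow's departure process $Y$ for all time.

### B. Definitions

**Definition 1 (Invisibility).** A scheme is $\epsilon$-*invisible* if every test of whether Alice acted has $(\mathbb P_{\rm FA}+\mathbb P_{\rm MD})/2\ge\frac12-\epsilon$, where the two terms are the false-alarm and missed-detection probabilities. Equivalently, $X$ is within total variation distance $2\epsilon$ of a Poisson process of rate $\lambda$.

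**Definition 2 (Reliability).** A scheme is $\zeta$-*reliable* if Bob recovers $w$ with probability at least $1-\zeta$.

Fix $\epsilon,\zeta>0$ with $2\epsilon+\zeta<1$. Let $M^*$ be the largest $M$ for which a scheme with both properties exists.

**Definition 3 (Retention).** The *retention* of the route is $r=r_s$, where
$$r_0=1,\qquad r_j=\frac1{\Lambda_j}\sum_{f\in F_j}\lambda_f\,r_{a(f)}.\tag{1}$$
By induction, $0\le r<1$, and $r>0$ exactly when every segment has a companion.

**Definition 4 (Exponent).** The bivariate exponential density of Kibble [14] and Downton [15] is
$$p_r(x,y)=\frac{e^{-(x+y)/(1-r)}}{1-r}\sum_{l\ge0}\frac1{(l!)^2}\Big(\frac{rxy}{(1-r)^2}\Big)^l,\qquad x,y>0.$$
Its marginals are unit exponentials, and its correlation is $r$. Put
$$\iota(x,y)=\log\frac{p_r(x,y)}{e^{-x}e^{-y}},\qquad \Phi(r)=\iint p_r\,\iota\,dx\,dy,\qquad C=\lambda\Phi(r).$$

Since $|\iota|=\mathcal O(1+x+y)$, Cramér's theorem applies to $\iota$ under $p_r$. Logarithms are natural, and "with high probability" means with probability tending to one as $T\to\infty$. **In all proofs we choose the unit of time so that $\lambda=1$.**

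We use three standard tools.

*Equilibrium* [16, Ch. 3]. With Poisson external arrivals, the states of the queues at a fixed time are independent. A queue of rate $\mu$ holds the ordered list of flow labels $(f_1,\dots,f_l)$ with probability proportional to $\prod_i(\lambda_{f_i}/\mu)$. The flows leave as independent Poisson processes, and past departures from the network are independent of its present state. The time reversal is the same network with all routes reversed.

*Palm law* [17]. Let $\mathbb P^0$ be the equilibrium law given that a main packet, numbered $0$, enters at time $0$. This law is invariant under moving the origin to the next main packet. Seen from the moment packet $0$ passes a junction, it is the Palm law at that junction.

*Frame* $i$ is the interval between main packets $i-1$ and $i$. Its length is $G_i$ at the entrance and $G_i'$ at the exit. Each of the two-sided sequences $G,G'$ is i.i.d. unit exponential. Equilibrium probabilities are recovered by
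$$\mathbb P(A)=\int_0^\infty\mathbb P^0\big(G_1>u,\ A\text{ holds with the origin moved to }u\big)\,du.\tag{2}$$
The integrand is at most $e^{-u}$.

*Change of measure.* The Kullback–Leibler divergence satisfies
$$P(A)\le\frac{\mathcal D(P\|Q)+\log2}{\log(1/Q(A))}.\tag{3}$$
Thus, if $\mathcal D(P\|Q)=o(T)$, events of $Q$-probability $e^{-\Omega(T)}$ have $P$-probability $o(1)$.

## III. Scenario 1: Interfering Flows Join and Leave

In this section the pattern of companions is arbitrary and local flows are allowed. We show that a route with long segments acts on the gaps of a Poisson flow like the memoryless channel with joint density $p_r$.

**Theorem 1.** *In the setting of Section II, suppose that $\min_jn_j\to\infty$ and $\log n=o(T)$. Then*
$$\log M^*=CT+o(T).$$

**Proof. Construction:** Fix $\theta\in(0,1/4)$, and set $\delta=T^{-1/4}$ and $\eta=T^{-2/3}$. The codebook consists of $M$ independent Poisson processes of rate $1+\delta$ on $(\theta T,(1-\theta)T]$. Alice privately draws an integer $B\ge0$ with $\mathbb P(B=l)\propto(1+\delta)^{-l}$. She always releases her oldest packet first, and works in three phases.

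1. During $(0,\theta T]$, each arrival triggers a release with probability $1-\eta$, until she holds $B$ packets. After that, every arrival triggers a release.
2. During $(\theta T,(1-\theta)T]$, she releases a packet at each point of codeword $w$ at which her buffer is nonempty.
3. During the remaining time, every arrival triggers a release. While her buffer is nonempty, she makes extra releases at Poisson rate $\eta$. She releases any remainder at $T$.

Let $\bar m$ be the equilibrium mean of the number of main packets in the route. This number is a sum of $n$ independent geometric variables with means at most $1/\sigma$, so its variance is $\mathcal O(n)$. Let $\mathcal J$ be the set of positive integers within $T\sqrt n$ of $\bar m$.

Put $k=\lfloor(1-3\theta)T\rfloor$. For each codeword, Bob tries every choice of $k+1$ among its first $k+1+\lceil T^{4/5}\rceil$ points, and every $j\in\mathcal J$. Let $x_1,\dots,x_k$ be the gaps between the chosen points. Let $y_1,\dots,y_k$ be the gaps following the $j$th point of $Y$ after time $\theta T$. He accepts the codeword if some trial gives
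$$\sum_{i=1}^k\iota(x_i,y_i)\ge k(\Phi(r)-\theta).$$
He outputs the accepted codeword if it is unique.

**Analysis:** (*Invisibility*) Consider an idealized scheme in which the buffer is topped up to $B$ at time $\theta T$, and any remainder at $T$ is discarded. In the second phase, its buffer is a stationary $M/M/1$ queue. The buffer therefore has mean $T^{1/4}$ at both ends of that phase. The opportunities to fill it in the first phase, and to drain it in the third, are Poisson in number with mean $\theta T^{1/3}$. Hence the real and idealized schemes agree with high probability.

A point process with conditional intensity $\rho(t)$ has divergence at most $\mathbb E\int(\rho\log\rho-\rho+1)\,dt$ from the unit Poisson process. In the first and third phases $|\rho-1|\le\eta$, even given $B$ and Alice's past. Each phase thus contributes at most $\eta^2T$.

If the first-phase output were Poisson and independent of $B$, Burke's theorem would make the output of the first two phases exactly Poisson. By data processing, the second phase adds no divergence. The total is at most $2T^{-1/3}$, so Pinsker's inequality shows that $X$ is within total variation distance $o(1)$ of Poisson.

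(*The route as a channel*) We next prove three facts about exactly Poisson input.

Call the main and companion packets in a segment its *through packets*, and let $\Lambda$ be their total rate. Under $\mathbb P^0$, number them starting from main packet $0$. Let $e=(e_i)$ and $e'=(e_i')$ be their two-sided gap sequences at the entrance and exit of the segment. Let $\tau$ be the time packet $0$ spends in the segment. Each gap sequence is i.i.d. exponential with rate $\Lambda$. The labels of the other through packets are i.i.d. They are independent of $(e,e',\tau)$, because the servers ignore labels.

**Fact 1.** *There is a nonincreasing function $\beta(m)\to0$, depending only on $\bar\mu$, such that for a segment of $m$ queues and every $\nu\ge1$,*
$$I(e_1,\dots,e_\nu;\,e',\tau)\le\beta(m)\nu,\qquad I(\tau;e')\le\log(m\bar\mu/\sigma).$$

*Proof.* Work first in equilibrium on $(0,U]$, divided into blocks of length $\ell$. Let $Z_0$ be the through arrivals in this interval, let $Z_j$ be the through departures from queue $j$ in it, and put $I_j=I(Z_0;Z_j)$. Realize each server as a Poisson clock that releases a packet, if one is present, at each tick.

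Let $\xi_j$ consist of queue $j$'s initial state, ticks, and local arrivals. By the product form, $\xi_j$ is independent of $(Z_0,Z_{j-1})$. Together with $Z_{j-1}$, it determines $Z_j$. Since $Z_1$ is a subset of the first server's ticks,
$$I_1\le H(Z_1\mid\xi_1)\le\bar\mu U.$$

Call a block *quiet* at queue $j$ if it contains no tick and no local arrival. Each block is quiet with probability at least $p=e^{-2\bar\mu\ell}$. In a quiet block, through arrivals are simply appended to the queue, so only their number matters.

Let $V_i$ be the restriction of $Z_{j-1}$ to block $i$, and let $c$ be the vector of block counts. The $V_i$ are independent given $c$. As in the proof of Han's inequality, every fixed set $S$ of blocks therefore satisfies
$$I(Z_0;V_S\mid c)\le\sum_{i\in S}I(V_i;Z_0,V_1,\dots,V_{i-1}\mid c),$$
with equality when $S$ contains all blocks. Average this over the set $S$ of blocks that are not quiet. For $j\ge2$ we obtain
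$$I_j\le I(Z_0;c)+(1-p)I(Z_0;Z_{j-1}\mid c)\le(1-p)I_{j-1}+pH(c).$$
A count with mean at most $\bar\mu\ell$ has entropy at most $1+\log(1+\bar\mu\ell)$. Consequently,
$$\frac{I_m}U\le\frac{1+\log(1+\bar\mu\ell)}\ell+\bar\mu(1-e^{-2\bar\mu\ell})^{m-1}=:d(m,\ell).$$

We now pass to $\mathbb P^0$. Let $q(t)$ be the state of the segment, which has finite entropy, and let $Z'$ be its through output for all time. The Markov property gives
$$I(Z_0;Z',q(0))\le I(Z_0;Z_m,q(0),q(U))\le I_m+2H(q(0)).$$
Under $\mathbb P^0$, the triple $(Z_0,Z',q(0))$, with through labels ignored, has its equilibrium law conditioned on the last packet in the first queue being a through packet. This event has probability at least $1/\bar\mu$. Also, $Z_0$ is independent of $q(0)$, and $(Z',q(0))$ determines $(e',\tau)$. Hence, under $\mathbb P^0$,
$$I(Z_0;e',\tau)\le\bar\mu\big(U\,d(m,\ell)+2H(q(0))\big).\tag{4}$$

Continue $Z_0$ after $U$ by a fresh Poisson process, and call the resulting i.i.d. gaps $e_i^*$. With probability tending to one as $U\to\infty$, $e_i^*=e_i$ for all $1\le i\le U/2$. Put $\tau_i^*=\tau+\sum_{l=1}^i(e_l'-e_l^*)$. On that event, $\tau_i^*$ is the sojourn time of through packet $i$. By the chain rule and the independence of the $e_i^*$, the left side of (4) is at least
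$$\sum_{h=0}^{\lfloor U/(2\nu)\rfloor-1}I(e^*_{h\nu+1},\dots,e^*_{(h+1)\nu};\,e',\tau^*_{h\nu}).$$
After an index shift, the joint law in each term tends in total variation, uniformly in $h$, to that of $(e_1,\dots,e_\nu;e',\tau)$. Mutual information is lower semicontinuous. Letting $U\to\infty$ therefore proves the first claim with $\beta(m)=2\bar\mu\inf_\ell d(m,\ell)$, which tends to zero.

For the second claim, $\mathbb E\tau\le m/\sigma$ bounds the differential entropy of $\tau$ by $1+\log(m/\sigma)$. In reversed time $e'$ is the input, and $\tau$ ends with an exponential service time that is independent of the input and of the rest of $\tau$. So the conditional differential entropy of $\tau$ given $e'$ is at least $1-\log\bar\mu$. $\square$

Fact 1 motivates the following *ideal chain* for one frame, in which each segment retains only packet counts. Start with a unit exponential $G^{(s)}$. For $j=s,\dots,1$, perform two steps.

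- (a) For each $f$ with $b(f)=j$, independently draw a Poisson count $K_f$ with mean $\lambda_fG^{(j)}$.
- (b) Draw $G^{(j-1)}$ from the gamma law with shape $1+\sum_{f\in F_j}K_f$ and rate $\Lambda_j$.

**Fact 2.** *The pair $(G^{(0)},G^{(s)})$ has density $p_r$.*

*Proof.* We use Lancaster's method of orthogonal polynomials [18]. Let $\pi_j$ be the law of a unit exponential $G$ together with conditionally independent Poisson counts of means $\lambda_fG$, $f\in F_j$. Under $\pi_j$, the law of $G$ given the counts is the gamma law in (b).

Each step of the chain thus keeps some coordinates and draws the others from their conditional law under $\pi_j$. The reversed chain has the same form. Starting from $G^{(0)}$, it draws the counts of the flows that join at junction $j-1$ with means $\lambda_fG^{(j-1)}$, and then draws $G^{(j)}$ from the same gamma law.

The $l$th moment of a Poisson or gamma variable is a polynomial of degree $l$ in its mean or shape. Hence $\mathbb E[(G^{(s)})^l\mid G^{(0)}=x]$ is a polynomial in $x$ of degree at most $l$. The same holds with the endpoints exchanged.

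As $x\to\infty$, the law of large numbers and (1) give $K_f/x\to\lambda_fr_{a(f)}$ and $G^{(j)}/x\to r_j$, with bounded moments of every order. The coefficient of $x^l$ is therefore $r^l$. For the orthonormal Laguerre polynomials $L_l$, it follows that
$$\mathbb E\big[L_l(G^{(0)})L_{l'}(G^{(s)})\big]=r^l\,\mathbf 1\{l=l'\}.$$
These identities determine all joint moments. The marginals are exponential, so the moments determine the law. Thus the law depends only on $r$.

Finally, take one segment and one companion of rate $r/(1-r)$, or no companion if $r=0$. Summing over the count gives the series defining $p_r$. $\square$

Let $W$ be the kernel that, given $G'$, draws $G_1,\dots,G_k$ independently with densities $p_r(x,G_i')e^{G_i'}$. Let $\tau_{\rm tot}$ be the time packet $0$ spends in the whole route.

**Fact 3.** *For every $k\ge1$, with $\beta_*=\beta(\min_jn_j)$,*
$$\mathbb E\,\mathcal D\big(\mathbb P^0_{G_1,\dots,G_k\mid G'}\,\|\,W\big)\le s\bar\mu\beta_*k,\tag{5}$$
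$$\mathbb E\,\mathcal D\big(\mathbb P^0_{G_1,\dots,G_k\mid G',\tau_{\rm tot}}\,\|\,W\big)\le s\bar\mu\beta_*k+s\log(n\bar\mu/\sigma).\tag{6}$$

*Proof.* By FIFO, the number $K_{f,i}$ of packets of $f$ in frame $i$ is the same everywhere along the path of $f$. Reveal all of $G'$. Then, for $j=s,\dots,1$, reveal three things in turn.

1. *The counts $K_{f,i}$ with $b(f)=j$ and $1\le i\le k$.* The flows leaving at junction $j$ are Poisson and independent of those that continue, hence of everything revealed so far. These counts follow step (a) exactly.

2. *The sojourn time $\tau_j$ of packet $0$ in segment $j$.* Everything revealed earlier is a function of this segment's exit gaps $e'$, its labels, and independent downstream randomness. Compared with drawing $\tau_j$ independently from its marginal law, the expected divergence is at most $I(\tau_j;e')$.

3. *The lengths of frames $1,\dots,k$ at junction $j-1$.* Given the labels, these are sums over consecutive groups of $e_1,\dots,e_\nu$, where $\nu$ is determined by the labels and $\mathbb E\nu=k\Lambda_j$. Fresh independent gaps would give step (b). By convexity, data processing, and Fact 1, the expected divergence from step (b) is at most $\beta_*k\Lambda_j$.

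In the comparison law, the frames follow independent ideal chains, and the $\tau_j$ are independent of them. The chain rule, data processing, and Fact 2 give (6). Omitting item 2 gives (5). $\square$

(*Reliability*) By (3), (5), and Cramér's theorem,
$$\mathbb P^0\Big(\sum_{i=1}^k\iota(G_i,G_i')\ge k(\Phi(r)-\theta)\Big)\to1.\tag{7}$$

Couple $X$ to an exactly Poisson input, at a cost of $o(1)$ in probability. With high probability, the second phase contains at least $k+1$ releases. In the idealized scheme, the expected number of unused codeword points is at most $\delta T=T^{3/4}$. So, with high probability, one of Bob's subsets consists of exactly the first $k+1$ releases.

By Chebyshev's inequality, the rank of the first of these packets among the main departures after $\theta T$ lies in $\mathcal J$ with high probability. By (7), index invariance, and (2) with origin $\theta T$, Bob accepts the true codeword with high probability.

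In any trial with a false codeword, the $y_i$ are independent unit exponentials, independent of the $x_i$. Hence $\mathbb E\exp\sum_i\iota(x_i,y_i)=1$. Markov's inequality and the union bound show that a false codeword is accepted with probability at most
$$M\,e^{o(T)}\,|\mathcal J|\,e^{-k(\Phi(r)-\theta)}.$$
Since $|\mathcal J|\le2T\sqrt n+1$ and $\theta$ is arbitrary,
$$\log M^*\ge CT-\tfrac12\log n-o(T).\tag{8}$$
This bound has not used the assumption $\log n=o(T)$.

(*Number of fingerprints*) For the converse, take any $\epsilon$-invisible and $\zeta$-reliable scheme. By maximal coupling on $(0,T]$, replace $X$ by an exactly Poisson process. Bob still succeeds with probability at least $1-2\epsilon-\zeta>0$. We may regard $w$ and the codebook as drawn from their conditional law given this Poisson process on $(0,T]$.

Now take $k=\lceil(1+\theta)T\rceil$. Under $\mathbb P^0$, let $S_u$ be the event that $G_1>u$, that $G_1+\dots+G_k>T+u$, and that Bob succeeds when the origin is moved to $u$. By (2), his success probability is
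$$\int_0^\infty\mathbb P^0(S_u)\,du+o(1).\tag{9}$$

The event $S_u$ depends only on $G_1,\dots,G_k$, on $Y$, and on auxiliary randomness. If the gaps were i.i.d. unit exponentials independent of $Y$, its probability would be at most $1/M$. Indeed, given $G_1>u$, the input after $u$ is Poisson, so $w$ would be uniform and independent of both the codebook and $Y$.

Let $Q$ be any law under which the gaps, given $Y$ or given data that determine $Y$, have density $\mathcal L$ relative to i.i.d. unit exponentials. Then, for every $z>0$,
$$Q(S_u)\le Q(\mathcal L>z)+z/M.\tag{10}$$

Let $Q$ keep the law of $(G',\tau_{\rm tot})$, which determines $Y$, and draw the gaps from $W$. Then $\log\mathcal L=\sum_i\iota(G_i,G_i')$ is an i.i.d. sum. Take $z=e^{k(\Phi(r)+\theta)}$. If $M\ge ze^{\theta T}$, then (10) gives $Q(S_u)=e^{-\Omega(T)}$.

By (6), $\mathcal D(\mathbb P^0\|Q)=o(T)$, so $\mathbb P^0(S_u)\to0$. Dominated convergence makes (9) tend to zero, a contradiction. Letting $\theta\downarrow0$ gives $\log M^*\le CT+o(T)$. $\blacksquare$

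## IV. Scenario 2: One Interfering Flow Shares the Whole Route

In this section there is one segment, one companion of rate $\lambda'>0$, and no local flow. For $n=1$, this is the queue studied in [1]. We show that $C$ is achievable on short routes as well, and we remove the limit on route length.

**Theorem 2.** *In the setting of Section II, let $s=1$, with one companion of rate $\lambda'$ and no local flows, so that $C=\lambda\Phi\big(\lambda'/(\lambda+\lambda')\big)$.*

*(i) For every fixed route, of any length $n\ge1$, $\log M^*\ge CT-o(T)$.*

*(ii) If $n\to\infty$ as $T\to\infty$, at any speed, then*
$$\log M^*=\big(CT-\tfrac12\log n\big)^++o(T).$$

**Proof. Construction:** Alice and Bob use the scheme of Section III. Write $\Lambda=1+\lambda'$.

**Analysis:** (*Invisibility*) The earlier argument does not depend on the route.

(*Reliability*) The lower bound in (ii) follows from (8) and $M^*\ge1$. For (i), it suffices to prove (7) on a fixed route. The sequence $(G_i,G_i')$ is ergodic, being a stationary function of the i.i.d. input frames and their service times. We therefore need only show that $\mathbb E^0\iota(G_1,G_1')\ge\Phi(r)$.

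Up to a function of $x$ alone and a function of $y$ alone, $\iota(x,y)$ equals $\varphi(\log x+\log y)$. Here $\varphi$ is the logarithm of a positive sum of exponentials, and so is convex. Consequently,
$$\iota(x,y)+\iota(\tilde x,\tilde y)\ge\iota(x,\tilde y)+\iota(\tilde x,y)\quad\text{if }(x-\tilde x)(y-\tilde y)\ge0.\tag{11}$$

Condition on the number $K$ of companion packets in frame $1$. Both $G_1$ and $G_1'$ are then gamma with shape $K+1$ and rate $\Lambda$. Let $\omega$ consist of the earlier input gaps, all service times, and the proportions $e_1/G_1,\dots,e_{K+1}/G_1$. It is independent of $G_1$.

For fixed $\omega$, increasing $G_1$ delays the arrivals in frame $1$. This cannot advance their departures, and it does not affect packet $0$. Thus $G_1'=\psi(G_1,\omega)$, with $\psi$ nondecreasing in its first argument. Apply (11) with an independent copy $\tilde G_1$ of $G_1$ to obtain
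$$\mathbb E[\iota(G_1,\psi(G_1,\omega))\mid K]\ge\mathbb E[\iota(G_1,\psi(\tilde G_1,\omega))\mid K].$$
On the right, the two arguments are independent gamma variables given $K$, as in the ideal chain. Averaging over $K$ gives $\Phi(r)$, which proves (i).

(*Number of fingerprints*) It remains to prove the upper bound in (ii). Theorem 1 covers any subsequence with $n<T^2$, so assume $n\ge T^2$. Let $k=\lceil(1+\theta)T\rceil$.

The number of packets ahead of the fingerprint fluctuates on the scale $\sqrt n$. That number is correlated with the departures, so we must show that observing $Y$ does not remove Bob's uncertainty about it.

Let $t_1<t_2<\cdots$ be the positive points of $Y$. Under $\mathbb P^0$, define $J$ by letting $t_J$ be the departure time of packet $0$. Let $K_i$ count the companion packets in frame $i$.

Define a comparison law $R$ as follows. The process $Y$ is unit Poisson, and $J$ is independent of it and uniform on $\mathcal J$. Given these, the $K_i$ are independent Poisson variables with means $\lambda'(t_{J+i}-t_{J+i-1})$.

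**Fact 4.** *There is a set $\mathcal E$ with $\mathbb P^0(\mathcal E)\to1$ on which the $\mathbb P^0$-law of $(Y,J,K_1,\dots,K_k)$ has density $\mathcal O(T)$ relative to $R$.*

*Proof.* Work first in equilibrium. Let $Y_c$ be the companion's departure process. Let $N$ count all packets in the route at time $0$, and let $J$ count the main packets among them. With service rates $\mu_1,\dots,\mu_n$,
$$\mathbb EJ=\bar m=\sum_{l=1}^n\frac1{\mu_l-\Lambda},\qquad\mathbb EN=\Lambda\bar m,$$
and both variances are $\mathcal O(n)$.

In reversed time, $Y+Y_c$ is the input to a tandem of exponential queues. A queue's cumulative output by time $t$ is the minimum, over $t'\le t$, of its cumulative input by $t'$ plus its ticks between $t'$ and $t$. Iterating this identity gives
$$N=\max_{t\ge0}\big\{(Y+Y_c)(0,t]-\Sigma(t)\big\},\tag{12}$$
where $\Sigma$ depends only on the reversed servers' clocks. The processes $Y$, $Y_c$, and $\Sigma$ are independent.

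We first locate the maximum. Delete each point of $Y+Y_c$ independently with probability $1/2$, and let $N_{1/2}$ be the resulting value of (12). This is the equilibrium content at input rate $\Lambda/2$. Its variance is $\mathcal O(n)$, and
$$\mathbb EN_{1/2}=\sum_l\frac{\Lambda/2}{\mu_l-\Lambda/2}\le\frac\Lambda2(\bar m-3\kappa n),\qquad\kappa=\frac\Lambda{6\bar\mu^2}.$$
If $t^*$ attains (12), at least $N-N_{1/2}$ points were deleted in $(0,t^*]$. With high probability, $N-N_{1/2}\ge\frac\Lambda2(\bar m+3\kappa n)-o(n)$. The deleted points form a Poisson process of rate $\Lambda/2$, so $t^*>\bar m+2\kappa n$ with high probability.

Put $v_1=\bar m+\kappa n$ and $v_2=\bar m+2\kappa n$. Let $N'$ be the maximum in (12) restricted to $t\ge v_2$. It is the sum of the Poisson count $Y_c(v_1,v_2]$ and a quantity that does not involve $Y_c$ on that interval. A Poisson law with mean $x$ has no atom larger than $x^{-1/2}$. Hence, for every $l$,
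$$\mathbb P\big(N'=l\mid Y,\ Y_c\text{ on }(0,v_1]\big)\le(\lambda'\kappa n)^{-1/2}.\tag{13}$$
Since $k=o(n)$, the event
$$\mathcal H=\{N=N',\ |J-\bar m|\le T\sqrt n,\ t_{J+k}\le v_1\}$$
has probability tending to one.

As in Fact 1, we obtain the $\mathbb P^0$-law of $(Y,Y_c,J)$ by conditioning on the last packet in the first queue being a main packet. This event has probability at least $1/\bar\mu$. On it, $J=j$ means that $N$ equals the rank of $t_j$ among the positive points of $Y+Y_c$.

If $t_{j+k}\le v_1$, then that rank and the companion counts in the next $k$ frames are determined by $Y$ and by $Y_c$ on $(0,v_1]$. By (13), the part of the conditioned law that comes from $\mathcal H$ is at most $DR$, where
$$D=\bar\mu\,|\mathcal J|\,(\lambda'\kappa n)^{-1/2}=\mathcal O(T).$$
The remaining part has mass $o(1)$.

Let $\mathcal E^c$ be the set on which the full law is singular or has density greater than $2D$. Then $\mathbb P^0(\mathcal E^c)\le\frac12\mathbb P^0(\mathcal E^c)+o(1)$, as required. $\square$

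Let $Q$ keep the $\mathbb P^0$-law of $(Y,J,K_1,\dots,K_k)$ and draw the $G_i$ independently from the gamma laws with shapes $K_i+1$ and rate $\Lambda$. The retained variables are determined by $(e',\tau)$ and the labels. The first bound of Fact 1 therefore gives
$$\mathcal D(\mathbb P^0\|Q)\le\beta(n)\Lambda k=o(T),\tag{14}$$
with no term in $\log n$. Extend $R$ by the same gamma draws. Fact 4 gives
$$Q(S_u\cap\mathcal E)\le\mathcal O(T)\,R(S_u).\tag{15}$$

Under $R$, the density of the gaps given $Y$ alone, relative to unit exponentials, is
$$\mathcal L=\frac1{|\mathcal J|}\sum_{j\in\mathcal J}e^{A_j},\qquad A_j=\sum_{i=1}^k\iota(G_i,t_{j+i}-t_{j+i-1}).$$
Condition on $J$. We have three bounds.

- By Cramér's theorem, $A_J\le k(\Phi(r)+\theta)$ except with probability $e^{-\Omega(T)}$.
- If $|j-J|\ge k$, the output gaps in $A_j$ are independent of the $G_i$, so $\mathbb Ee^{A_j}=1$.
- For every $j$, $\mathbb Ee^{A_j-A_J}=1$, because $e^{A_J}$ is the density of the conditional law relative to independent gaps and $Y$.

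Apply Markov's inequality separately to the distant terms and to the at most $2k$ nearby terms. Since $|\mathcal J|\ge\sqrt n$, we obtain $R(\mathcal L>z)=e^{-\Omega(T)}$ for
$$z=e^{\theta T}\Big(1+\frac{2k\,e^{k(\Phi(r)+\theta)}}{\sqrt n}\Big).$$

If $M\ge ze^{\theta T}$, then (10), applied to $R$, gives $R(S_u)=e^{-\Omega(T)}$. By (15), (14), and (3), $\mathbb P^0(S_u\cap\mathcal E)\to0$. Thus $\mathbb P^0(S_u)\to0$, and Bob's success probability (9) tends to zero, a contradiction. Letting $\theta\downarrow0$ proves the upper bound in (ii). $\blacksquare$

## V. Discussion

### A. Size of the gain from interference

Under $p_r$, the mean conditional variance of one gap given the other is $1-r^2$. The Gaussian bound on differential entropy gives
$$\Phi(r)\ge1-\tfrac12\log\big(2\pi e(1-r^2)\big).$$
In Scenario 2, $C$ therefore grows without bound as $\lambda'$ increases. By contrast, $C_0$ stays constant if the spare capacity is held fixed.

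For example, take $\lambda=1$, $\lambda'=100$, and service rate $102$. Then $C_0=\log2<0.70$ for a single queue. Theorem 2 gives an exponent above $1.54$ for that queue, and also for a series of any fixed or subexponential number of such queues.

### B. The effect of changing companions

Suppose each of the $s$ long segments has its own companion of rate $\lambda'$. Then (1) gives $r=(\lambda'/(\lambda+\lambda'))^s$. If any long segment has no companion, then $C=0$, however much local traffic it carries.

Two routes can thus have the same service rates and the same load at every queue, while one has a large exponent and the other has exponent zero. In this model, sending several flows together along a common FIFO route makes more invisible fingerprints available in each of them.

### C. Limits of the results

For a fixed route in Scenario 2, we prove only a lower bound. The term $\frac12\log n$ is shown to be necessary only in Scenario 2. Our $o(T)$ errors determine exponents, and do not decide whether a single bit survives when the exponent is zero.

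We also require the fingerprinted flow itself to pass Willie's test. The converses do not cover a visibly altered flow hidden among many unaltered ones, which the second scenario of [1] would permit.

## VI. Conclusion

We determined the exponential growth rate of the number of invisible fingerprints for a Poisson flow on a route of FIFO exponential queues with a fixed number of long segments. For subexponential route lengths, the rate depends on the network only through the retention $r$, which measures how companions pass a record of each gap along the route. When the only interfering flow shares the entire route, the rate $C$ is achievable at every fixed length. On $e^{\gamma T}$ queues, the optimal rate is $(C-\gamma/2)^+$, and the entire loss is the cost of locating the fingerprint.

## References

[1] R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr, "Towards provably invisible network flow fingerprints," in *Proc. Asilomar Conf. Signals, Systems, and Computers*, 2017. arXiv:1711.10079.

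[2] R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr, "Fundamental limits of invisible flow fingerprinting," *IEEE Trans. Inf. Forensics Security*, vol. 15, 2020. arXiv:1809.08514.

[3] X. Wang and D. S. Reeves, "Robust correlation of encrypted attack traffic through stepping stones by manipulation of interpacket delays," in *Proc. ACM CCS*, 2003.

[4] A. Houmansadr and N. Borisov, "The need for flow fingerprints to link correlated network flows," in *Proc. Privacy Enhancing Technologies Symp.*, 2013.

[5] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

[6] X. Liu and R. Srikant, "The timing capacity of single-server queues with multiple flows," *DIMACS Series in Discrete Mathematics and Theoretical Computer Science*, 2004.

[7] P. Momčilović, "Mismatch decoding of a compound timing channel," in *Proc. Allerton Conf.*, 2006.

[8] R. Sundaresan and S. Verdú, "Capacity of queues via point-process channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 6, 2006.

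[9] T. Mountford and B. Prabhakar, "On the weak convergence of departures from an infinite series of ·/M/1 queues," *Ann. Appl. Probab.*, vol. 5, no. 1, 1995.

[10] A. Ghassami and N. Kiyavash, "A covert queueing channel in FCFS schedulers," *IEEE Trans. Inf. Forensics Security*, vol. 13, no. 6, 2018.

[11] U. Niesen, C. Fragouli, and D. Tuninetti, "On the capacity of line networks," *IEEE Trans. Inf. Theory*, vol. 53, no. 11, 2007.

[12] I. M. Ezzeddine, *Achievable Rates for Queue-Based Timing Stegocodes*. M.S. thesis (adviser P. Moulin), University of Illinois at Urbana-Champaign, 2010.

[13] A. Tchamkerten, V. Chandar, and G. W. Wornell, "Communication under strong asynchronism," *IEEE Trans. Inf. Theory*, vol. 55, no. 10, 2009.

[14] W. F. Kibble, "A two-variate gamma type distribution," *Sankhyā*, vol. 5, 1941.

[15] F. Downton, "Bivariate exponential distributions in reliability theory," *J. Roy. Statist. Soc. B*, vol. 32, 1970.

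[16] F. P. Kelly, *Reversibility and Stochastic Networks*. Cambridge University Press, 2011.

[17] F. Baccelli and P. Brémaud, *Elements of Queueing Theory*, 2nd ed. Springer, 2003.

[18] H. O. Lancaster, "The structure of bivariate distributions," *Ann. Math. Statist.*, vol. 29, 1958.
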